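# The Price of Sharing Clients in Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-model federated learning (MMFL), several models draw on one pool of clients, and each client can serve only a limited number of them per round. Sampling clients independently respects this limit, but it makes each model's aggregation weights sum to a random number. A single model can remove this *participation variance* by clustered sampling. We ask what it costs to run several clustered samplers at once, when they may not pick the same client.

The answer is governed by the load $\rho$, the largest expected number of requests that a client receives. For $\rho\le 1/30$, sharing is exactly free: every model can keep its stand-alone covariance. This fails for every $\rho>1/2$. For all $\rho<1$, the worst-case variance inflation is $\Theta(1/(1-\rho))$, whatever the numbers of clients, models and clusters, and a polynomial-time sampler attains this order. The method also rounds points in the intersection of two matroids with exact marginals and Bernstein-type tails, while always returning a basis of one of them.

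## 1 Introduction

An MMFL server trains $S$ unrelated models on $N$ clients [1, 2]. Zhang et al. [1] assign client $i$ to model $s$ with probability $p_{s|i}$, independently across clients. They weight its update by $d_{i,s}/p_{s|i}$, where $d_{i,s}$ is the client's share of the data. The rule that a client trains one model then reduces to $\sum_s p_{s|i}\le1$. Once this inequality holds, no model is affected by the others.

Their convergence analysis also exposes a cost of independence. The sum of a model's weights, $|H_s|_1$, fluctuates between rounds and acts as a random step size. They damp its effect by storing stale updates.

With one model, the fluctuation can be removed without memory. Clustered sampling [3] draws one client from each cluster and gives each cluster a fixed weight. In MMFL, however, each model has its own clusters, and their draws collide. This raises a question:

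> Can every model keep its own clustered sampler while no client serves two models? If so, how much variance does the sharing add?

### 1.1 Research Challenges

**Collisions cannot be dropped.** Leaving a cluster unrepresented brings the participation variance back. Redrawing after a collision changes the sampling probabilities and biases the update.

**Collisions propagate.** A displaced draw may displace another. Clusters of one model can thus become strongly correlated through the clusters of a second model.

**Independence is unavailable at every load.** Suppose one cluster of model 2 is uniform on $n$ clients. Suppose also that $n$ clusters of model 1 each contain one of these clients, with probability $1/n$. The load can be as small as $2/n$. Yet independent draws for model 1 sometimes take all $n$ clients.

### 1.2 Our Contributions

1. We define the **price of sharing** and determine it within a constant factor at every load (Section 3). The lower bounds apply to every unbiased linear aggregation rule with the same upload budget.
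2. We give an **efficient joint sampler**. It is exactly unbiased, has no participation variance and stores no updates. Its variance inflation is at most $\frac{1+\sqrt\rho}{1-\sqrt\rho}+\varepsilon$ (Section 4).
3. We prove that **sharing is exactly free at low load**. For $\rho\le1/30$, each model's draws can be made pairwise independent (Section 5).
4. We extend the method to **heterogeneous and nested capacity limits**, with exponential tail bounds (Section 6).

Proofs appear in the Supplementary Material (Section 8).

## 2 Related Work

**Client sampling.** Variance-optimal independent sampling is developed in [4] for one model and in [1] for several. FedSteer [5] refines the use of stale updates. Clustered sampling [3] and fixed-size dependent rounding [6] correlate clients within a single model, so no conflict between models arises. Survey statistics studies how to minimize or maximize the overlap of samples [7]. Recent work on maximizing overlap also measures the cost of independence across strata [8]. We require zero overlap and measure the cost in variance.

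**Dependent rounding.** A collision-free draw is a bipartite matching that covers every cluster. Gandhi et al. [9] produce one with exact marginals, but their negative-correlation guarantee concerns only edges at a common vertex. It does not control sums across clusters.

The closest result is due to Chekuri, Vondrák and Zenklusen [10], who improve on [11]. They round a point $x$ of a matching or matroid intersection polytope to marginals $(1-\gamma)x$, with Chernoff bounds whose exponent is proportional to $\gamma$. In our setting this leaves each cluster empty with probability $\gamma$. Bansal [12] likewise obtains concentration by relaxing constraints. We obtain the same order of dependence on the slack while needing slack on the client side only, so every cluster is always filled. To our knowledge, no earlier result combines this with exact marginals and a size-independent variance bound at every load below one.

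**Sources of our tools.** Displacement walks come from cuckoo hashing [13], and decomposing a Markov flow by erasing cycles is classical [14]. Deriving concentration from a linear drift follows Stein's method [15]. The low-load proof uses a local-lemma estimate of the kind in [16] and the two-sample swap of disagreement percolation [17]. Related results give approximate independence for random matchings [18] and prescribed pair correlations for dilute point processes [19].

## 3 System Model

### 3.1 Problem Formulation

We consider one round and condition on the past. Client $i$ has update $U_{i,s}$ for model $s$. The full-participation update is $\sum_i d_{i,s}U_{i,s}$, where $\sum_i d_{i,s}=1$. For a random vector $G$, write $\operatorname{Var}G=\mathbb E\|G-\mathbb EG\|^2$.

**Definition 1 (Clustered design).** Model $s$ has a set $\mathcal K_s$ of *slots*, one per draw. Slot $k$ has a distribution $q_k=(q_{k,i})_i$ on clients and a weight $\omega_k>0$, such that
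$$\sum_{k\in\mathcal K_s}\omega_kq_{k,i}=d_{i,s}\qquad\text{for every }i.\tag{1}$$
On its own, the model draws $I_k\sim q_k$ independently and uses $\sum_{k\in\mathcal K_s}\omega_kU_{I_k,s}$.

By (1), this update is unbiased and its weights sum to one. Its *stand-alone variance* is
$$V_s(U)=\sum_{k\in\mathcal K_s}\omega_k^2\operatorname{Var}_{i\sim q_k}U_{i,s}.$$
Clustered designs include sampling with replacement, the samplers of [3], and stratified sampling that gives important strata more slots.

Let $\mathcal K$ be the set of all slots and $m=|\mathcal K|$. The *load* of client $i$ is $\rho_i=\sum_kq_{k,i}$. A system has load at most $\rho$ if every $\rho_i\le\rho$. The constraint $\sum_sp_{s|i}\le1$ corresponds to $\rho=1$.

**Definition 2 (Price of sharing).** A *joint rule* is a random real array $(W_{i,s})$, chosen from the designs alone, such that:

- $\mathbb EW_{i,s}=d_{i,s}$;
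- each client has a nonzero weight for at most one model;
- the expected number of nonzero weights is at most $m$.

Its *price* is the least $C\in[1,\infty]$ such that
$$\operatorname{Var}\sum_iW_{i,s}U_{i,s}\le C\,V_s(U)\qquad\text{for all }s\text{ and all }U.$$
Let $\mathcal P(\rho)$ be the supremum, over systems of load at most $\rho$, of the best achievable price.

### 3.2 Variance Analysis

**Theorem 1 (Price of sharing).**

(a) $\mathcal P(\rho)=1$ for $0<\rho\le1/30$.

(b) $\mathcal P(\rho)\ge(3/2-\rho)^{-1}>1$ for $1/2<\rho\le1$.

(c) For $0<\rho<1$,
$$\frac1{6(1-\rho)}\le\mathcal P(\rho)\le\frac{1+\sqrt\rho}{1-\sqrt\rho}\le\frac4{1-\rho}.$$

In particular, $\mathcal P(1)=\infty$. The lower bounds hold with two models.

**Interpretation.** There is a critical load between $1/30$ and $1/2$. Below it, any clustered samplers can be combined without increasing their variances. Above it, sharing has a worst-case cost, which grows like the reciprocal of the spare capacity. Thus the constraint that suffices for independent sampling guarantees no uniform variance bound for clustered sampling.

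**Remark 1 (Some structure is necessary).** Place $n^2$ equally weighted clients in a grid. Let model 1 average a random row and model 2 a random column, so the load is $2/n$. A rule of finite price must preserve every zero-variance statistic. Its weights for model 1 are therefore constant on rows and sum to one, and those for model 2 are constant on columns and sum to one. The two supports must meet. For unrestricted designs, the price is infinite at every positive load.

## 4 Joint Client Sampling by Displacement

An *assignment* is an injective map $M$ from slots to clients. A client in its image is *occupied*, and every other client is *free*. A *step* $(k,i)$ proposes to move slot $k$ from $M(k)$ to $i$.

**Algorithm 1 (Displacement sampling).** Start from a random assignment with $\Pr[M(k)=i]=q_{k,i}$. Bipartite dependent rounding [9] provides one in polynomial time. Give each slot an independent Poisson clock of rate 1. When the clock of $k$ rings, hold $M$ fixed and do the following.

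1. **Seed.** Draw $i\sim q_k$ and start a list with the step $(k,i)$.
2. **Extend forward.** While the last step ends at an occupied client $M(l)$, draw $j\sim q_l$ and append $(l,j)$.
3. **Extend backward.** Let $j$ be the client where the first step starts. For each slot $l$, with probability $q_{l,j}$ choose to prepend $(l,j)$ and repeat. With the remaining probability $1-\rho_j$, stop.
4. **Split.** The list is a walk on clients that ends at a free client. Erase its cycles in order of appearance. This partitions the steps into *pieces*: simple cycles and one simple path.
5. **Move.** Let $P$ be the piece containing the seed. With probability $1/|P|$, execute all its steps.

Return the assignment $M_t$ at time $t$. Executing a piece preserves injectivity, so no collision ever occurs.

**Theorem 2 (Displacement sampling).** Suppose the load is at most $\rho<1$. At every time $t$, we have $M_t(k)\sim q_k$ for every $k$. For arbitrary vector-valued functions $f_k$,
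$$\operatorname{Var}\sum_kf_k(M_t(k))\le\left(\frac{1+\sqrt\rho}{1-\sqrt\rho}+me^{-2t}\right)\sum_k\operatorname{Var}_{q_k}f_k.\tag{2}$$
Every stationary law has the same marginals and satisfies (2) without the term $me^{-2t}$. The expected number of steps generated by time $t$ is at most $2mt/(1-\rho)$.

So $m\log(m/\varepsilon)/(1-\rho)$ expected steps reduce the extra term to $\varepsilon$. Stopping at an earlier fixed time introduces no bias.

The proof rests on two properties. The expected motion of each slot is exactly what it would be if that slot were resampled alone. Also, a displacement walk read backward stops with probability at least $1-\rho$ at each step, however congested the current assignment is.

**Remark 2 (Importance weights).** Since the $f_k$ are arbitrary, (2) also covers client-dependent coefficients such as $d_{i,s}/p_{s|i}$. It bounds the variances of sampled updates, sampled losses and weight sums simultaneously.

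## 5 Exact Sharing at Low Load

Section 1.1 showed that a model's draws cannot always be independent. Its covariance, however, depends only on pairs of draws.

**Theorem 3 (Exact sharing).** If the load is at most $1/30$, there are random clients $(J_k)_{k\in\mathcal K}$ such that:

1. $J_k\sim q_k$ for every $k$;
2. $J_k\ne J_l$ whenever $k$ and $l$ belong to different models;
3. $J_k$ and $J_l$ are independent whenever $k\ne l$ belong to the same model.

Each model's update then has exactly its stand-alone mean and covariance matrix. Two slots of one model may select the same client, as they may when the model runs alone. That client trains once.

The construction draws two collision-free samples and lets each slot choose between them. Slots linked by collisions must choose alike, which creates correlation. We cancel it by making the same slots choose oppositely in outcomes where neither has a collision.

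## 6 Heterogeneous Client Capacities

If client $i$ can train $B_i$ models, split it into $B_i$ processors as in [1] and set $q_{k,(i,b)}=q_{k,i}/B_i$. Theorems 2 and 3 then apply with $\rho=\max_i\rho_i/B_i$.

Limits may also be nested, for example by device, base station and region. Such limits define a matroid, and the method extends to any pair of matroids.

For a matroid $\mathcal M$ on a finite set $E$, let $\mathsf B(\mathcal M)$ and $\mathsf P(\mathcal M)$ be the convex hulls of the indicator vectors of its bases and its independent sets. For $h\in\mathbb R^E$, write $h(R)=\sum_{e\in R}h_e$.

**Theorem 4 (Rounding with one-sided slack).** Let $0<\rho<1$ and $x\in\mathsf B(\mathcal M_1)\cap\rho\,\mathsf P(\mathcal M_2)$. There is a random set $R$, always a basis of $\mathcal M_1$ and independent in $\mathcal M_2$, such that $\Pr[e\in R]=x_e$ and
$$\log\mathbb E\,e^{h(R)-h\cdot x}\le\frac{48}{1-\rho}\sum_ex_eh_e^2\qquad\text{whenever }\|h\|_\infty\le\frac{1-\rho}{24}.\tag{3}$$
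Consequently, for $a\in[-1,1]^E$, $v=\sum_ex_ea_e^2$ and $t>0$,
$$\Pr\big[|a(R)-a\cdot x|\ge t\big]\le2\exp\left(-\frac{1-\rho}{192}\min\left\{\frac{t^2}v,\,t\right\}\right).$$

For MMFL, let $E$ be the set of slot–client pairs and $x=q$. The bases of $\mathcal M_1$ choose one client per slot, and $\mathcal M_2$ encodes the capacity limits. Every slot is filled, so $a$ may be centered within each slot, which makes $v$ the stand-alone variance.

Expanding (3) at $h=0$ gives variance inflation at most $96/(1-\rho)$ under any nested integer limits, provided each is loaded to at most a fraction $\rho$. With unit client capacities, every stationary law of Algorithm 1 satisfies (3). Theorem 1(c) shows that the order $1/(1-\rho)$ cannot be improved.

## 7 Conclusion

Participation variance can be removed from all models at once, without bias or stored updates. The worst-case cost is nothing at low load and a factor $\Theta(1/(1-\rho))$ in general.

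We have not determined the critical load within $[1/30,1/2]$, or the leading constant as $\rho\to1$. Theorem 3 and the general case of Theorem 4 are existence results. Only Algorithm 1 comes with a running-time bound.

## 8 Supplementary Material

We use three classical facts, all found in [20].

- **Matching polytope (Edmonds).** Nonnegative edge weights are the marginals of a random matching if they total at most $1$ at each vertex and at most $(|A|-1)/2$ inside each odd vertex set $A$.
- **Basis exchange (Brualdi).** For bases $B,R$ of a matroid, there is a bijection $\phi:B\to R$ that fixes $B\cap R$ pointwise and makes every $R-\phi(e)+e$ a basis.
- **Matroid intersection (Edmonds).** The polytope $\mathsf P(\mathcal M_1)\cap\mathsf P(\mathcal M_2)$ has integral vertices. So does its face $\mathsf B(\mathcal M_1)\cap\mathsf P(\mathcal M_2)$.

### 8.1 A Lemma on Walks

Consider a finite directed multigraph, with loops allowed and arc weights $\theta_a\ge0$. Some nodes are terminal and have no outgoing arcs. Every other node $u$ has outgoing weight $1$ and incoming weight $\rho_u\le\rho<1$.

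For a walk $\gamma=(a_1,\dots,a_n)$ from a nonterminal node $u$ to a terminal node, set
$$\nu(\gamma)=(1-\rho_u)\prod_{r=1}^n\theta_{a_r}.$$

**Lemma 5.** For every function $b$ on arcs,
$$\sum_\gamma\nu(\gamma)\sum_rb(a_r)=\sum_a\theta_ab(a).\tag{4}$$
If $b\ge0$ and $j\ge1$, then
$$\sum_\gamma\nu(\gamma)\sum_{r\le|\gamma|-j}b(a_r)b(a_{r+j})\le\rho^{j/2}\sum_a\theta_ab(a)^2.\tag{5}$$

*Proof.* Grow a walk from a seed arc $a$. Going forward, append outgoing arcs with probabilities $\theta$ until a terminal node is reached. Going backward from a node $u$, prepend an incoming arc with probability equal to its weight, or stop with probability $1-\rho_u$.

The backward part has at least $j$ arcs with probability at most $\rho^j$. Let $A$ be the transition matrix restricted to the $n_0$ nonterminal nodes. Its column sums are at most $\rho$, so
$$\mathbf 1^\top A^j\mathbf 1\le n_0\rho^j.\tag{6}$$
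Hence both parts stop almost surely.

If $a_r=a$, then $\nu(\gamma)$ equals $\theta_a$ times the probability that this procedure yields $\gamma$ with the seed in position $r$. Therefore
$$\sum_{(\gamma,r):\,a_r=a}\nu(\gamma)=\theta_a,\qquad\sum_{(\gamma,r):\,a_r=a,\ r>j}\nu(\gamma)\le\rho^j\theta_a.$$
The first identity gives (4). For (5), apply Cauchy–Schwarz. Bound the sum of $b(a_r)^2$ by the first relation and the sum of $b(a_{r+j})^2$ by the second. ∎

### 8.2 Proof of Theorem 2

Fix $M$. Take the clients as nodes, with the free clients terminal. Regard the step $(k,i)$ as an arc $M(k)\to i$ of weight $q_{k,i}$. An occupied client $i$ has outgoing weight $1$ and incoming weight $\rho_i$, so Lemma 5 applies.

Algorithm 1 generates each walk $\gamma$, with each given seed position, at rate $\nu(\gamma)$. A piece $P$ contains $|P|$ positions and is accepted with probability $1/|P|$. The generator is therefore
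$$\mathcal L\Phi(M)=\sum_\gamma\nu(\gamma)\sum_{P\text{ piece of }\gamma}\big(\Phi(M^P)-\Phi(M)\big),$$
where $M^P$ is the result of executing $P$.

Center each $f_k$ under $q_k$, and put
$$F(M)=\sum_kf_k(M(k)),\qquad\sigma^2=\sum_k\operatorname{Var}_{q_k}f_k,\qquad D(k,i)=f_k(i)-f_k(M(k)).$$
The steps of a piece move distinct slots, so $F(M^P)-F(M)=\sum_{a\in P}D(a)$.

**Marginals.** By (4),
$$\mathcal LF=\sum_{k,i}q_{k,i}D(k,i)=-F.$$
Thus $\mathbb EF(M_t)=e^{-t}\,\mathbb EF(M_0)=0$, and $\mathbb EF=0$ under any stationary law. Taking $F=\mathbf 1\{M(k)=i\}-q_{k,i}$ gives the marginals.

**Variance.** We have $\mathcal L\|F\|^2=-2\|F\|^2+\Gamma$, where
$$\Gamma=\sum_\gamma\nu(\gamma)\sum_P\Big\|\sum_{a\in P}D(a)\Big\|^2\le\sum_\gamma\nu(\gamma)\Big(\sum_r\|D(a_r)\|\Big)^2.$$
Let $\kappa=1+2\sum_{j\ge1}\rho^{j/2}=\frac{1+\sqrt\rho}{1-\sqrt\rho}$. Expanding the square and applying (4) and (5) gives
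$$\Gamma\le\kappa\sum_{k,i}q_{k,i}\|D(k,i)\|^2=\kappa\Big(\sigma^2+\sum_k\|f_k(M(k))\|^2\Big).$$
The marginals are exact, so $\mathbb E\Gamma\le2\kappa\sigma^2$. Hence $v(t)=\mathbb E\|F(M_t)\|^2$ satisfies
$$v'\le-2v+2\kappa\sigma^2.$$
Cauchy–Schwarz gives $v(0)\le m\sigma^2$, and (2) follows. Under a stationary law, $v'=0$ and so $v\le\kappa\sigma^2$.

**Running time.** Clocks ring at total rate $m$, and the ringing slot is uniform. By (6), the forward part, including the seed, has expected length at most $1/(1-\rho)$. The backward part has expected length at most $\rho/(1-\rho)$. ∎

### 8.3 Proof of Theorem 3

An *option* is a pair $e=(k,i)$ with $q_e>0$. Two options *conflict* if they name the same client and belong to different models. Each $q_e$ is at most $1/30$, and the options that conflict with a given one have total $q$-mass at most $1/30$.

**Step 1: a conflict-free law with the right marginals.** Take any weights with $q_e\le w_e\le\frac{25}{24}q_e$. Let $A$ be a set of slots, and let $\Pi$ contain at most two options of slots outside $A$.

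Consider all ways to choose one option per slot of $A$ with no conflict among them or with $\Pi$. Weight each choice by $\prod_ew_e$. Let $Z_A^\Pi$ be the total weight, with $Z_\emptyset^\Pi=1$, and let $\mu_A^\Pi$ be the normalized law. We claim that
$$Z_A^\Pi\ge\tfrac{14}{15}\cdot\tfrac{24}{25}\,Z_{A-k}^\Pi>0\qquad(k\in A),\tag{7}$$
and that every set $O$ of options of distinct slots in $A$ satisfies
$$\mu_A^\Pi(\text{all of }O\text{ is chosen})\le\prod_{e\in O}\tfrac65q_e.\tag{8}$$

Use induction on $|A|$. Call an option *unblocked* if no chosen option conflicts with it. By (8) for $A-k$, each option of $k$ is unblocked under $\mu_{A-k}^\Pi$ with probability at least $1-\frac65\cdot\frac1{30}=\frac{24}{25}$. The options of $k$ compatible with $\Pi$ have total weight at least $1-\frac2{30}=\frac{14}{15}$. Summing over them proves (7).

Next, remove the slots of $O$ one at a time and apply (7). The probability in (8) is at most $\prod_{e\in O}\frac{15}{14}\cdot\frac{25}{24}w_e$. Since $\frac{15}{14}(\frac{25}{24})^2<\frac65$, this proves (8).

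Now consider the map
$$w\longmapsto\left(\frac{q_e}{\mu^\emptyset_{\mathcal K-k}(e\text{ is unblocked})}\right)_{e=(k,i)}.$$
It is continuous and sends the box $q\le w\le\frac{25}{24}q$ into itself. Brouwer's theorem gives a fixed point. For these weights, let $\mu=\mu_{\mathcal K}^\emptyset$. Within slot $k$, the probability of $e$ is proportional to $w_e\,\mu^\emptyset_{\mathcal K-k}(e\text{ is unblocked})=q_e$. So $\mu$ has marginals $q$.

**Step 2: reduction to choosing signs.** Draw $I^+$ and $I^-$ independently from $\mu$, and write $z_k=(I_k^+,I_k^-)$. Join two slots $k,l$ of different models if $I_k^+=I_l^-$ or $I_k^-=I_l^+$. Write $k\sim l$ if they lie in the same component of this graph.

If signs $\epsilon_k\in\{+1,-1\}$ are constant on components, then $J_k=I_k^{\epsilon_k}$ is conflict-free. In particular, swapping $I^+$ and $I^-$ on one component gives two conflict-free samples. The swap preserves their joint weight and the graph.

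Let $X_k^\pm$ and $X_k$ be the indicator vectors of $I_k^\pm$ and $J_k$. Put $\bar X_k=(X_k^++X_k^-)/2$ and $\Delta_k=X_k^+-X_k^-$. Then
$$\operatorname{Cov}(\bar X_k,\bar X_l)=\tfrac14\mathbb E[\Delta_k\Delta_l^\top]=\tfrac14\mathbb E[\Delta_k\Delta_l^\top\mathbf 1_{k\sim l}].$$
The first equality holds because the two samples are independent and identically distributed. For the second, on the event $k\not\sim l$, swapping the component of $l$ reverses $\Delta_l$ and fixes $\Delta_k$.

We will choose signs with mean zero given $(I^+,I^-)$. Since $X_k=\bar X_k+\epsilon_k\Delta_k/2$, this gives $J_k\sim q_k$ and
$$\operatorname{Cov}(X_k,X_l)=\tfrac14\mathbb E\big[\Delta_k\Delta_l^\top(\mathbf 1_{k\sim l}+\epsilon_k\epsilon_l)\big].$$
This matrix vanishes exactly when $J_k$ and $J_l$ are independent. For distinct slots of one model, define $\pi_{kl}=\Pr[k\sim l\mid z_k,z_l]$. It now suffices to arrange that
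$$\mathbb E[\epsilon_k\epsilon_l\mid z_k,z_l]=-\pi_{kl}.\tag{9}$$

**Step 3: most slots are available for a correction.** Let $T_k=\sum_l\pi_{kl}$, summed over the other slots of the model of $k$. Call $k$ *good* if it is isolated in the graph and $T_k\le1/6$. We show that distinct slots $k,l$ of one model satisfy
$$g_{kl}:=\Pr[k\text{ and }l\text{ are good}\mid z_k,z_l]\ge\tfrac12.\tag{10}$$

Given the values of $z$ at two slots, the two samples remain independent, with laws of the form $\mu_A^\Pi$. By (8), other distinct slots $n_1,n_2,\dots$ take specified values $y_1,y_2,\dots$ with conditional probability at most
$$\prod_jQ_{n_j}(y_j),\qquad\text{where }Q_n(i,i')=\tfrac{36}{25}q_{n,i}q_{n,i'}.\tag{11}$$
Also by (8), slot $k$ has a neighbor with conditional probability at most $2\cdot\frac65\cdot\frac1{30}=0.08$. In particular, $\pi_{kl}\le0.08$.

For any slot with a specified value, the slot–value pairs that would be adjacent to it have total $Q$-mass at most
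$$\lambda=2\cdot\tfrac{36}{25}\cdot\tfrac1{30}=0.096.$$
Let $n$ be a third slot of the same model. Every path from $k$ to $n$ has at least two edges. Apply (11) conditionally on $z_k$ and $z_n=y$. It bounds $\pi_{kn}(z_k,y)$ by a sum, over possible simple paths and their values, of the product of $Q$ over the interior slots. Applying (11) again, now conditionally on $z_k,z_l$, gives
$$\mathbb E[T_k-\pi_{kl}\mid z_k,z_l]\le\sum_{n,y}Q_n(y)\,\pi_{kn}(z_k,y)\le\sum_{r\ge2}\lambda^r<0.011.$$
By Markov's inequality,
$$\Pr[T_k>1/6\mid z_k,z_l]\le\frac{0.011}{1/6-0.08}<0.13.$$
The same bounds hold for $l$. Hence $g_{kl}\ge1-2(0.08+0.13)>1/2$.

**Step 4: the correction.** Given $(I^+,I^-)$, set $c_{kl}=2\pi_{kl}/g_{kl}$ for distinct good slots of the same model. Set $c_{kl}=0$ for all other pairs. By (10), every good slot satisfies
$$\sum_lc_{kl}\le4T_k\le\tfrac23.$$
An odd set $A$ with $|A|\ge3$ therefore contains weight at most $|A|/3\le(|A|-1)/2$. By the matching polytope theorem, there is a random matching of slots with edge probabilities $c_{kl}$.

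Draw this matching. Give the two slots of each matched pair opposite signs, with a uniform orientation. Give every remaining component one uniform sign. Make all these choices independently.

Matched slots are isolated, so the signs are constant on components. They have conditional mean zero, and
$$\mathbb E[\epsilon_k\epsilon_l\mid I^+,I^-]=\mathbf 1_{k\sim l}-c_{kl}.$$
Averaging given $z_k,z_l$ yields $\pi_{kl}-g_{kl}\cdot2\pi_{kl}/g_{kl}=-\pi_{kl}$, which is (9). ∎

### 8.4 Proof of Theorem 1

**Upper bounds.** Set $W_{i,s}=\sum_{k\in\mathcal K_s}\omega_k\mathbf 1\{J_k=i\}$. Taking $J$ from Theorem 3 proves (a). Taking $J$ from a stationary law in Theorem 2 proves the upper bound in (c).

**Reduction for the lower bounds.** In both examples below, the slots of each model have equal weights and disjoint supports, and $d$ is defined by (1). Consider any joint rule of finite price.

For $k\in\mathcal K_s$, let $U_{\cdot,s}$ be the indicator of the support of $q_k$. Then $V_s(U)=0$. So the weights $W_{i,s}$ on this support sum to $\omega_k$ almost surely, and at least one is nonzero. The expected number of nonzero weights is at most $m$. Thus each slot has exactly one, at some client $J_k$, and it equals $\omega_k$. Unbiasedness forces $J_k\sim q_k$. The $J_k$ are all distinct.

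**Part (b).** Put $\varepsilon=\rho-1/2$. Model 2 has one slot, uniform on two clients $a,b$. Model 1 has two slots. The first chooses $a$ with probability $\varepsilon$, and the second chooses $b$ with probability $\varepsilon$. Each splits its remaining probability equally between two private clients. The load is $\rho$.

Model 2 needs one of $a,b$, so the events $J_1=a$ and $J_2=b$ are disjoint. Hence $\mathbf 1\{J_1=a\}-\mathbf 1\{J_2=b\}$ has variance $2\varepsilon$. Under independent draws its variance is $2\varepsilon(1-\varepsilon)$. The price is at least $1/(1-\varepsilon)$.

**Lower bound in (c).** Fix $r\ge2$, and take clients $1,\dots,2r$ and slots $1,\dots,2r-1$. Slot $k$ chooses client $k+1$ with probability $k/(2r)$, and client $k$ otherwise. Every client has load $1-1/(2r)$. Give the odd slots to model 1 and the even slots to model 2.

If slot $k$ takes client $k+1$, then slot $k+1$, if it exists, must take client $k+2$. So there is a random $Y\in\{1,\dots,2r\}$ such that $J_k=k+1$ exactly when $k\ge Y$. The marginals force $Y$ to be uniform.

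Model 1 selects $r-\lfloor Y/2\rfloor$ even clients. This count equals $0$ or $r$ with probability $1/(2r)$ each, and each of $1,\dots,r-1$ with probability $1/r$. Its variance is $(r^2+2)/12$. Under independent draws, its variance is
$$\sum_{j=1}^r\frac{2j-1}{2r}\Big(1-\frac{2j-1}{2r}\Big)=\frac{2r^2+1}{12r}.$$
The price is therefore at least $r(r^2+2)/(2r^2+1)\ge r/2$.

Let $y=1/(1-\rho)$. If $y\le6$, the claim follows from $\mathcal P\ge1$. Otherwise take $r=\lfloor y/2\rfloor$. The load is then at most $\rho$, and $r/2\ge y/4-1/2\ge y/6$. ∎

### 8.5 Proof of Theorem 4

Call a set *feasible* if it is a basis of $\mathcal M_1$ and independent in $\mathcal M_2$. Feasible sets exist by the matroid intersection theorem. We build a Markov chain on them.

**Step 1: exchanges.** Fix a feasible $R$. Write $x$ as a mixture of bases of $\mathcal M_1$ and apply basis exchange to each. This gives $\alpha(g,e)\ge0$, for $g\in R$ and $e\in E$, with
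$$\sum_e\alpha(g,e)=1,\qquad\sum_g\alpha(g,e)=x_e.$$
Whenever $\alpha(g,e)>0$, the vector $\mathbf 1_R-\mathbf 1_g+\mathbf 1_e$ indicates a basis of $\mathcal M_1$.

Next write $x/\rho$ as a mixture of independent sets $J$ of $\mathcal M_2$. Extend $J$ and $R$ to bases and apply basis exchange. Restrict the bijection to $J$, and replace every image outside $R$ by a symbol $*$, with $\mathbf 1_*=0$. Averaging and multiplying by $\rho$ gives $\beta(e,g)\ge0$ with
$$\sum_{g\in R\cup\{*\}}\beta(e,g)=x_e,\qquad\sum_e\beta(e,g)\le\rho\quad(g\in R).$$
Whenever $\beta(e,g)>0$, the vector $\mathbf 1_R-\mathbf 1_g+\mathbf 1_e$ indicates an independent set of $\mathcal M_2$.

Form a graph on $R\cup\{*\}$, with $*$ terminal. For each $e$ with $x_e>0$, include an arc $g\to g'$ labelled $e$, of weight $\alpha(g,e)\beta(e,g')/x_e$. Lemma 5 applies to this graph.

**Step 2: the chain.** For a positive-weight walk $\gamma$ through $g_1,\dots,g_n,g_{n+1}=*$, with labels $e_1,\dots,e_n$, set
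$$\chi_\gamma=\sum_{r=1}^n(\mathbf 1_{e_r}-\mathbf 1_{g_r})=-\mathbf 1_{g_1}+\sum_{r=1}^n(\mathbf 1_{e_r}-\mathbf 1_{g_{r+1}}).$$
The first expression shows that $\mathbf 1_R+\chi_\gamma/(n+1)$ lies in $\mathsf B(\mathcal M_1)$. The second shows that it lies in $\mathsf P(\mathcal M_2)$. By matroid intersection,
$$\chi_\gamma=\sum_{R'\text{ feasible}}c_\gamma(R')(\mathbf 1_{R'}-\mathbf 1_R),\qquad c_\gamma\ge0,\quad\sum_{R'}c_\gamma(R')\le n+1.\tag{12}$$
For assignments, the pieces in Algorithm 1 provide such a decomposition.

Let the chain jump from $R$ to $R'$ at rate $\sum_\gamma\nu(\gamma)c_\gamma(R')$. By (4), these rates are finite and $\mathcal L\mathbf 1_R=x-\mathbf 1_R$. Take any stationary law. Its marginals are $x$.

**Step 3: exponential drift.** Put $\delta=1-\rho$ and $\psi(y)=e^y-1-y$, and suppose $\|h\|_\infty\le\delta/8$. For a walk, let $b_r=|h_{e_r}|+|h_{g_r}|\le\delta/4$ and $B=\sum_rb_r$.

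All the vectors $\mathbf 1_{R'}-\mathbf 1_R$ are nonpositive on $R$ and nonnegative elsewhere, so there is no cancellation in (12). Hence the numbers $y_{R'}=\sum_{e\in R\triangle R'}|h_e|$ satisfy $\sum_{R'}c_\gamma(R')y_{R'}\le B$, and $y_{R'}\le B$ whenever $c_\gamma(R')>0$. Since $\psi$ is convex, $\psi(0)=0$ and $\psi(y)\le\psi(|y|)$, it follows that
$$\sum_{R'}c_\gamma(R')\,\psi\big(h(R')-h(R)\big)\le\psi(B).$$

Expand $e^B=\prod_r\big(1+(e^{b_r}-1)\big)$ and group the terms by their first and last index:
$$\psi(B)=\sum_r\psi(b_r)+\sum_{r<r'}(e^{b_r}-1)(e^{b_{r'}}-1)\,e^{\sum_{r<l<r'}b_l}.$$
For $b\ge0$, we have $\psi(b)\le b^2e^b/2$ and $e^b-1\le be^b$. Also $\sqrt\rho\le e^{-\delta/2}$. Lemma 5 now gives
$$\sum_\gamma\nu(\gamma)\psi(B)\le e^{\delta/4}\Big(\frac12+\sum_{j\ge1}e^{-j\delta/4}\Big)\sum_a\theta_ab(a)^2\le\frac6\delta\sum_a\theta_ab(a)^2.$$
Write $h^2$ for the coordinatewise square. Then $\sum_a\theta_ab(a)^2\le2\big(h^2\cdot x+h^2(R)\big)$. With $L=12/\delta$, we obtain
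$$\mathcal Le^{h(R)}\le e^{h(R)}\big[(h+Lh^2)\cdot x-(h-Lh^2)(R)\big].$$
The left side has mean zero under the stationary law, so
$$\frac{\mathbb E\big[e^{h(R)}(h-Lh^2)(R)\big]}{\mathbb E\,e^{h(R)}}\le(h+Lh^2)\cdot x.\tag{13}$$

**Step 4: integration.** Now let $\|h\|_\infty\le\delta/24$. For $0\le u\le1$, define coordinatewise
$$h_u=\frac{uh}{1-L(1-u)h}.$$
Then $h_0=0$, $h_1=h$ and $u\,\partial_uh_u=h_u-Lh_u^2$. Moreover, $|h_u|\le2u|h|\le\delta/8$. Applying (13) to $h_u$ gives, for $u>0$,
$$\frac d{du}\log\mathbb E\,e^{h_u(R)-h_u\cdot x}\le\frac{2L}u\,h_u^2\cdot x\le8Lu\;h^2\cdot x.$$
Integrating over $[0,1]$ proves (3).

The tail bound is trivial if $v=0$. Otherwise, apply Markov's inequality with $h=\pm\frac\delta{96}\min\{t/v,1\}\,a$. ∎
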